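# A Tight Time–Space Tradeoff for High-Dimensional Calibration

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how the number of rounds needed for high-dimensional online calibration depends on the forecaster's memory. On the $d$-dimensional Euclidean ball, the TreeCal algorithm of [FGMS25] is $\epsilon$-calibrated after $\exp(\widetilde O(1/\epsilon^2))$ rounds and stores $\mathrm{poly}(1/\epsilon)$ vectors. Later algorithms reach the optimal horizon $\exp(\Theta(1/\epsilon))$, but store their entire history. We show that once $d$ and $W$ exceed a fixed polynomial in $1/\epsilon$, the optimal horizon with $dW$ bits of memory satisfies
$$\log T=\Theta\Big(\frac1\epsilon+\frac{1}{\epsilon^2\log W}\Big).$$
Thus TreeCal's exponent is optimal in small space up to logarithmic factors, and the faster rate requires exponential memory. The lower bound holds for randomized forecasters against an oblivious adversary.

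We also prove tight tradeoffs for the simplex and the cube. On the cube, a forecaster needs either $d^{\Omega(1/\epsilon)}$ bits or $\exp(d^{\Omega(1)})$ rounds. One algorithm attains all three tradeoffs.

Finally, we prove a converse to the link that [FGMS25] found between calibration and online linear optimization. On a product of polylogarithmically many copies of any convex set, under any norm, the optimal average calibration error with $M$ bits is within a factor $O(\log M)$ of the optimal average regret after $\log T$ rounds.

## 1 Introduction

Suppose that a forecaster announces each morning a probability of rain for each of $d$ cities. The forecasts are *calibrated* if, for every vector that is ever announced, the average weather on the days it was announced is close to that vector. More generally, let forecasts $p_t$ and outcomes $y_t$ lie in a convex set $\mathcal P\subset\mathbb R^d$ equipped with a norm. The calibration error is
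$$\mathsf{Cal}_T=\sum_t\|p_t-\nu_{p_t}\|,$$
where $\nu_p$ is the mean outcome over the rounds with forecast $p$. Foster and Vohra [FV98] showed that a randomized forecaster can achieve $\mathsf{Cal}_T\le\epsilon T$ on every outcome sequence. Their approach needs a number of rounds exponential in $d$.

Peng [Pen25] avoided this dependence on the simplex, where $d^{\widetilde O(1/\epsilon^2)}$ rounds suffice. Fishelson, Golowich, Mohri and Schneider [FGMS25] extended the result to all convex sets and norms. For sets of bounded diameter, their TreeCal algorithm needs $\exp(O(\rho\,\epsilon^{-2}\log(1/\epsilon)))$ rounds, where $\rho$ is the rate of an associated online linear optimization (OLO) problem. It maintains only $O(\rho/\epsilon^2)$ running averages.

Fishelson and Mohri [FM26] then obtained horizons of $\exp(O(1/\epsilon))$ for the Euclidean ball and $d^{O(1/\epsilon)}$ for the simplex and the cube. These are optimal in high dimension [Zou26, Tan27]. Their forecaster, however, keeps every forecast it has made and replays all of them with harmonic weights, so it stores exponentially many vectors. We ask whether this cost is necessary, and how far TreeCal can be improved without paying it.

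### 1.1 Our results

We answer both questions up to constant factors in the exponent.

**Theorem 1.1** (Informal restatement of Corollary 3.3). *Let $d$ and $W$ exceed a fixed polynomial in $1/\epsilon$. Let $T^*$ be the least horizon at which a forecaster with $dW$ bits of memory can be $\epsilon$-calibrated. Then*
$$\log T^*=\Theta\Big(\frac\rho\epsilon+\frac{\rho}{\epsilon^2\log W}\Big),$$
*with $\rho=1$ on the Euclidean ball, and with $\rho=\log d$ on the simplex when $W\ge d$. On the cube, either $W\ge d^{\Omega(1/\epsilon)}$ or $T^*\ge\exp(\Omega(d^{1/8}))$.*

This has several consequences.

- On the ball with $W=\mathrm{poly}(1/\epsilon)$, which is the memory TreeCal uses, the optimal horizon is $\exp(\Theta(\epsilon^{-2}/\log(1/\epsilon)))$. The exponent of [FGMS25] can be reduced by a factor of $\log^2(1/\epsilon)$ and no more. The best previous lower bound was $\exp(\Omega(1/\epsilon))$ [Tan27].
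- Every forecaster with horizon $\exp(O(1/\epsilon))$ on the ball needs $d\cdot\exp(\Omega(1/\epsilon))$ bits.
- On the simplex with $\mathrm{poly}(d)$ memory, the optimal horizon is $d^{\Theta(1/\epsilon)}\exp(\Theta(1/\epsilon^2))$.
- On the cube, the horizon of [FM26] is polynomial in $d$ for each fixed $\epsilon$. No algorithm with $\mathrm{poly}(d,1/\epsilon)$ memory has this property.

With unlimited memory, the cube shows that calibration can be far easier than its OLO rate suggests. Our second result shows that in small space, OLO governs calibration in every geometry, once we pass to a product that leaves the regret unchanged.

**Theorem 1.2** (Informal restatement of Theorem 3.4). *Take any convex set and norm, with minimax OLO regret $\mathsf{Reg}_n$ after $n=\lceil\log T\rceil$ rounds. On a product of $\mathrm{poly}(n)$ copies, of total dimension $d$, the optimal average calibration error with $M\ge d\cdot\mathrm{poly}(n)$ bits is within a factor $O(\log M)$ of $\mathsf{Reg}_n/n$.*

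The proofs have four steps.

1. The adversary hides a random test vector in each time interval $J$ from a suitable family. The test correlates with the outcomes inside $J$ and not with those outside. A calibrated forecast that is used heavily in $J$ must therefore correlate with it too. The fewer dyadic scales $J$ involves, the stronger the correlation can be.
2. Every forecast has a quarter of its weight in an interval $J$ involving few scales. It has another quarter either before any outcome of $J$ is seen, or long after $J$ ends.
3. In the first case the forecaster has guessed the test. In the second it has remembered the test. A counting argument shows that few tests can be remembered at once.
4. For the matching upper bound, we run a harmonic forecaster at every node of the TreeCal tree, and make the arity as large as memory allows.

Appendix A discusses related work and the origins of these tools.

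## 2 Setup

Logarithms are to base 2, $[a:b]=\{a,\dots,b\}$, and $\mathrm{sgn}(0)=0$. Implied constants are absolute. Throughout,
$$T\ge4,\qquad n=\lceil\log T\rceil,\qquad N=2^n<2T.$$

### 2.1 Calibration

Let $\mathcal P\subset\mathbb R^d$ be compact and convex, and let $\|\cdot\|$ be a norm with dual $\|\cdot\|_*$. We use the protocol of [FGMS25]. In round $t\in[0:T-1]$ the forecaster announces a finitely supported distribution $\mathbf x_t$ on $\mathcal P$ and then sees $y_t\in\mathcal P$.

The *weight* of a forecast $p$ is $w(p)=\sum_t\mathbf x_t(p)$. When it is positive, put $\nu_p=\sum_t\mathbf x_t(p)y_t/w(p)$. Then
$$\mathsf{Cal}_T=\sum_p w(p)\|\nu_p-p\|=\sum_p\Big\|\sum_t\mathbf x_t(p)(y_t-p)\Big\|.$$

The *ball* is the Euclidean unit ball with $\|\cdot\|_2$. The *simplex* is the set of probability vectors with $\|\cdot\|_1$. The *cube* is $[-1,1]^d$ with $\|\cdot\|_\infty$. In these settings $d\ge2$.

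### 2.2 Bounded memory

An *$M$-bit forecaster* has a state $s_t\in\{0,1\}^M$, with $s_0$ fixed, and acts by
$$\mathbf x_t=X_t(s_t,\omega),\qquad s_{t+1}=U_t(s_t,y_t,\omega).$$
The maps $X_t,U_t$ are arbitrary, and $\omega$ is an unlimited random string independent of the outcomes. Computation, the clock and randomness are thus free. We charge only for information about past outcomes. Define
$$\mathsf{Err}(T,M)=\inf_{M\text{-bit forecasters}}\ \sup_{y_0,\dots,y_{T-1}}\ \frac1T\,\mathbb E_\omega[\mathsf{Cal}_T].$$

A forecaster that samples one forecast per round is the special case in which each $\mathbf x_t$ is a point mass, so our lower bounds cover it. Our upper bounds are for announced distributions. They use no randomness and so also hold against adaptive adversaries.

### 2.3 Regret minimization

In OLO, a learner picks $p_a\in\mathcal P$ and then sees a loss vector $\ell_a$ with $\|\ell_a\|_*\le1$. Let $\mathsf{Reg}_j$ be the minimax value of $\max_{p\in\mathcal P}\sum_{a=1}^j\langle\ell_a,p_a-p\rangle$. The sequential Rademacher complexity is
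$$\mathfrak R_j=\max_{g_1,\dots,g_j}\ \mathbb E_\sigma\max_{p\in\mathcal P}\sum_{a=1}^j\sigma_a\langle g_a(\sigma_1,\dots,\sigma_{a-1}),p\rangle,\tag{1}$$
where $\sigma$ is uniform on $\{\pm1\}^j$ and each $g_a$ takes values in the dual unit ball. Both quantities are nondecreasing in $j$, and both are at least $\mathrm{diam}(\mathcal P)/2$ at $j=1$.

**Theorem 2.1** ([RST15]). *$\mathsf{Reg}_j\le2\mathfrak R_j$.*

We also need the following standard fact, proved in Appendix B.

**Lemma 2.2.** *Every $\mathcal P$-valued martingale $X_0,\dots,X_L$ on a finite probability space satisfies $\sum_{l=1}^L\mathbb E\|X_l-X_{l-1}\|\le2\,\mathsf{Reg}_L$.*

The *$m$-th power* of $(\mathcal P_0,\|\cdot\|)$ is the set $\mathcal P_0^m$ with the norm $\frac1m\sum_i\|p(i)\|$. Its dual unit ball consists of the vectors $\frac1m(g(1),\dots,g(m))$ with every $\|g(i)\|_*\le1$. OLO on the power is therefore an average of $m$ separate copies of the original game, and has the same minimax regret.

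## 3 Main result

We first describe the adversaries behind the lower bounds. We then state the tradeoffs and outline their proof.

### 3.1 Adversary description

A *dyadic interval* is a set $[a2^j:(a+1)2^j-1]\subseteq[0:N-1]$. For $K\in[1:n+1]$, call an interval $J$ *$K$-simple* if it is a nonempty final segment of a dyadic interval $D$ and $|J|$ is an integer multiple of $2^{-K}|D|$.

Let $\mathcal D(J)$ be the set of maximal dyadic subintervals of $J$. These pieces partition $J$, appear in increasing order of length, and correspond to the ones in the binary expansion of $|J|$. Their lengths are distinct powers $2^i$, with $i$ in a window of $K$ consecutive integers. In particular $|\mathcal D(J)|\le K$.

**Definition 3.1.** A *$(K,\gamma,B)$-watermark* consists of:

- independent, finitely valued *seeds* $z_I$, one for each interval $I\subseteq[0:N-1]$ and one for $I=\mathbb Z$;
- outcomes $y_0,\dots,y_{N-1}\in\mathcal P$;
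- a *test* $f_J$ with $\|f_J\|_*\le1$ for each $K$-simple $J$;
- a fixed map $p\mapsto\hat p\in\mathbb R^d$ such that $\|\nu-\hat p\|\le\|\nu-p\|$ whenever $p\in\mathcal P$ and $\nu$ is a convex combination of possible outcomes.

With $\delta=\gamma/16$, the following must hold for all $J$, $t$ and $p\in\mathcal P$.

**(W1)** The outcome $y_t$ is a function of the seeds with $t\in I$. The test $f_J$ is a function of the seeds with $I\cap J\ne\emptyset$.

**(W2)** $\Pr\big[\langle f_J,\hat p\rangle>\delta\ \big|\ (z_I)_{I\not\subseteq J}\big]\le2^{-B}$.

**(W3)** $\Pr\big[\langle f_J,y_t\rangle<\gamma\mathbb 1[t\in J]-\delta\big]\le2^{-B}$.

The adversary draws the seeds in advance and plays $y_0,\dots,y_{T-1}$. In each construction, seeds that are not mentioned are constant, and $\hat p=p$ unless stated otherwise.

On the ball, each dyadic interval receives a uniform seed $z_I\in\{\pm1\}^d$, and we take coordinatewise majorities:
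$$y_t=\frac1{\sqrt d}\,\mathrm{sgn}\Big(\sum_{\text{dyadic }I\ni t}z_I\Big),\qquad f_J=\frac1{\sqrt d}\,\mathrm{sgn}\Big(\sum_{I\in\mathcal D(J)}z_I\Big).\tag{2}$$
The two sums share one seed if $t\in J$ and none otherwise. They have $n+1$ and at most $K$ terms respectively, which gives $\gamma$ of order $1/\sqrt{nK}$.

### 3.2 Main result

Let $C$ be a sufficiently large absolute constant.

**Theorem 3.2** (Main theorem). *Let $M\ge Cdn^4$ and $k=\min\{n,\log(M/d)\}$.*

1. *On the ball, if $d\ge Cn^3$, then*
$$\mathsf{Err}(T,M)=\Theta\Big(\frac1{\sqrt{nk}}\Big).$$
2. *On the simplex, if $d\ge Cn^8$ and $M\ge d^2$, then*
$$\mathsf{Err}(T,M)=\Theta\Big(\min\Big\{1,\ \sqrt{\frac{\log d}{nk}}+\frac{\log d}{n}\Big\}\Big).$$
3. *On the cube, if $d\ge Cn^8$, then*
$$\mathsf{Err}(T,M)=\Theta\Big(\min\Big\{1,\ \frac{\log d}{k}\Big\}\Big).$$

Since $\mathsf{Err}$ is nonincreasing in $M$, the lower bound at the smallest permitted $M$ also applies to every smaller memory. Some condition on the dimension is necessary, because in fixed dimension the error decays polynomially in $T$. We have not optimized the exponents in these conditions.

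**Corollary 3.3.** *Let $\epsilon$ be below a sufficiently small constant, and let $T^*$ be the least $T$ with $\mathsf{Err}(T,dW)\le\epsilon$.*

1. *On the ball, if $d\ge\epsilon^{-7}$ and $W\ge\epsilon^{-9}$, then $\log T^*=\Theta\big(\frac1\epsilon+\frac1{\epsilon^2\log W}\big)$.*
2. *On the simplex, if $W\ge d\ge\epsilon^{-17}$, then $\log T^*=\Theta\big(\frac{\log d}\epsilon+\frac{\log d}{\epsilon^2\log W}\big)$.*
3. *On the cube, either $W\ge d^{\Omega(1/\epsilon)}$ or $\log T^*=\Omega(d^{1/8})$.*

**Theorem 3.4** (Arbitrary norms). *Let $\mathcal P_0$ be a compact convex set of diameter 1 in any finite-dimensional normed space. Let $\mathcal P\subset\mathbb R^d$ be its $m$-th power, with $m\ge Cn^5$. If $M\ge Cdn^4$, then on $\mathcal P$,*
$$\Omega\Big(\frac1{\log M}\cdot\frac{\mathsf{Reg}_n}{n}\Big)\le\mathsf{Err}(T,M)\le O\Big(\log n\cdot\frac{\mathsf{Reg}_n}{n}\Big).$$

### 3.3 Outline of the proof of the lower bounds

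**Step 1: Choosing an interval for each forecast.** The rounds in which a forecast is used define a probability measure on time. The next lemma tells us which test to apply to that forecast.

**Lemma 3.5.** *Let $\mu$ be a probability measure on $[0:N-1]$ and let $K\in[1:n+1]$. There is a $K$-simple interval $J$ with $\mu(J)\ge1/4$ for which one of the following holds.*

- ***Early use:*** *$\mu(\{t\le\min J\})\ge1/4$.*
- ***Late use:*** *$K\le n$, the interval $J$ is dyadic, and $\mu(\{t>\max D\})\ge1/4$ for a dyadic $D\supseteq J$ with $|D|=2^{K-1}|J|$.*

**Step 2: Few tests can be remembered.** A forecast that does not correlate with its test has error $\Omega(\gamma)$. Early use of a correlated forecast is unlikely by (W2). Late use requires carrying information about the test past the end of $D$. Each test costs about $B$ bits, so only $O(M/B+1)$ of the $2^{K-1}$ subintervals of $D$ can be served in this way.

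**Lemma 3.6.** *Suppose there is a $(K,\gamma,B)$-watermark with $B\ge8(n+4)$. If either $K=n+1$ or $2^K\ge256(n+1)(M/B+1)$, then $\mathsf{Err}(T,M)\ge\gamma/32$.*

**Step 3: Constructing watermarks.** Step 2 lets us take $K$ logarithmic in the memory. It remains to make $\gamma$ large for a given $K$.

**Lemma 3.7.** *Assume the conditions on $d$ and $m$ in Theorems 3.2 and 3.4. In each row below there is a $B\ge8(n+4)$ such that a $(K,\gamma,B)$-watermark exists for every $K\in[1:n+1]$. In row (a), one can take $B=\Omega(d/n^2)$.*

| | Setting | $\gamma$ |
|---|---|---|
| (a) | ball | $\Omega(1/\sqrt{nK})$ |
| (b) | simplex | $\Omega(\min\{1,\sqrt{(\log d)/n}\}/\sqrt K)$ |
| (c) | simplex | $\Omega(\min\{1,(\log d)/n\})$ |
| (d) | cube | $\Omega(\min\{1,(\log d)/K\})$ |
| (e) | $m$-th power | $\Omega(\mathsf{Reg}_n/(nK))$ |

Appendix C proves these lemmas and combines them.

## 4 Upper bound

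Our algorithm, HarmTree, uses the tree of [Pen25, FGMS25]. At each node it replaces Follow-The-Leader by a version of the harmonic forecaster of [FM26].

Fix integers $H\ge2$ and $L\ge1$, and a point $u_0\in\mathcal P$. Put $\kappa=\sum_{j=1}^H1/j$ and $\alpha_h=\kappa^{-1}\sum_{j=h+1}^H1/j$. Define a lower triangular matrix $V$, whose rows sum to 1, by
$$V_{hs}=\frac1{\kappa(h-s+1)}+\alpha_h\mathbb 1[s=h],\qquad1\le s\le h\le H.$$

**Algorithm** HarmTree$(H,L)$.

1. Split time into epochs of $H^L$ rounds. Arrange each epoch as a complete $H$-ary tree of intervals, of depth $L$.
2. At an internal node, let $u_h$ be the mean outcome in its $h$-th child, for $h\in[1:H]$. When its $s$-th child begins, the node creates the forecast $p_s=\sum_{j=1}^sV_{sj}u_{j-1}$.
3. Throughout its $h$-th child, the node proposes the distribution with mass $V_{hs}$ on $p_s$ for each $s\le h$.
4. In each round, announce the average of the $L$ proposals on the current root-to-leaf path.

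Harmonic weights gain a factor of $\log H$ within a node. The error of a node also scales with the variation among its children, and this variation telescopes down the tree. The two gains multiply.

**Theorem 4.1.** *If $H^L\le T$, then HarmTree can be implemented with $O(dHL\log T)$ bits so that, on every outcome sequence,*
$$\frac{\mathsf{Cal}_T}T\le O(\mathcal E)+\mathrm{diam}(\mathcal P)\Big(\frac4H+\frac{H^L+1}T\Big).$$
*One can always take $\mathcal E=\mathsf{Reg}_L/L$. On the ball, the simplex and the cube, respectively, one can take*
$$\mathcal E=\frac1{\sqrt L\log H},\qquad\mathcal E=\frac1{\log H}\Big(\sqrt{\frac{\log d}L}+\frac{\log d}L\Big),\qquad\mathcal E=\frac{\log d}{\log H}.$$

Appendix D proves this theorem and deduces the upper bounds of Section 3.

## References

[BK19] R. Bañuelos and M. Kwaśnicki. On the $\ell^p$-norm of the discrete Hilbert transform. *Duke Mathematical Journal*, 2019.

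[DDFG24] Y. Dagan, C. Daskalakis, M. Fishelson and N. Golowich. From external to swap regret 2.0. *STOC*, 2024.

[FGMS25] M. Fishelson, N. Golowich, M. Mohri and J. Schneider. High-dimensional calibration from swap regret. arXiv:2505.21460.

[FH18] D. Foster and S. Hart. Smooth calibration, leaky forecasts, finite recall, and Nash dynamics. *Games and Economic Behavior*, 2018.

[FM26] M. Fishelson and M. Mohri. High-dimensional online calibration from harmonic weights. arXiv:2610.07740.

[FV98] D. Foster and R. Vohra. Asymptotic calibration. *Biometrika*, 1998.

[MSA07] S. Mannor, J. Shamma and G. Arslan. Online calibrated forecasts: memory efficiency versus universality for learning in games. *Machine Learning*, 2007.

[Pen25] B. Peng. High dimensional online calibration in polynomial time. arXiv:2504.09096.

[PR23] B. Peng and A. Rubinstein. Near optimal memory-regret tradeoff for online learning. *FOCS*, 2023.

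[PR24] B. Peng and A. Rubinstein. Fast swap regret minimization and applications to approximate correlated equilibria. *STOC*, 2024.

[Raz16] R. Raz. Fast learning requires good memory: a time-space lower bound for parity learning. *FOCS*, 2016.

[RST15] A. Rakhlin, K. Sridharan and A. Tewari. Online learning via sequential complexities. *JMLR*, 2015.

[SWXZ22] V. Srinivas, D. Woodruff, Z. Xu and S. Zhou. Memory bounds for the experts problem. *STOC*, 2022.

[Tan27] J. Tang. Sharp bounds for high-dimensional online calibration. arXiv:2612.46695.

[Zou26] Zou, 2026. Cited as described in [Tan27], where it is reference Zou (2026b).

## A Additional Related Work

**Lower bounds with unlimited memory.** Peng [Pen25] proved a superpolynomial lower bound on the simplex using randomly labeled trees. Bounds of $\exp(\Omega(\epsilon^{-1/6}))$ for the simplex and $\exp(\Omega(\epsilon^{-1/7}))$ for the ball appear in [FGMS25]. In high dimension the optimal horizons are now known to be $d^{(2+o(1))/\epsilon}$ for the simplex [Zou26], and $d^{(1+o(1))/\epsilon}$ for $[0,1]^d$ and $\Theta(e^{\pi/\epsilon})$ for the ball [Tan27].

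The last two works use hidden random tests that detect all future outcomes. Our treatment of early use follows that idea, and constructions (c) and (d) are variants of their multiscale block constructions. The case $k=n$ of Theorem 3.2 was already known. The new ingredients in our lower bound are tests confined to a few scales, the late-use alternative in Lemma 3.5, and the memory argument that controls it.

**Algorithms.** The tree in HarmTree originates in swap regret minimization [DDFG24, PR24]. Telescoping a convex potential along it is the method of [Pen25, FGMS25]. Harmonic weights and their analysis through the Hilbert transform are due to [FM26]. To combine the two, we prove error bounds for a node that scale with its variance or relative entropy.

**Learning with bounded memory.** Forecasters with limited memory have been studied for weak and smooth calibration [MSA07, FH18]. Memory tradeoffs are also known for parity learning [Raz16] and prediction with experts [SWXZ22, PR23]. Taking a union bound over memory states is a standard device in space lower bounds.

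## B Proofs of preliminary results

*Proof of Lemma 2.2.* Choose $g_l$, as a function of $X_l-X_{l-1}$, with $\|g_l\|_*\le1$ and $\langle g_l,X_l-X_{l-1}\rangle=\|X_l-X_{l-1}\|$. Let
$$\ell_l=\tfrac12\big(\mathbb E[g_l\mid X_0,\dots,X_{l-1}]-g_l\big).$$
These losses lie in the dual unit ball and are martingale differences, so every learner has expected loss zero. The comparator $X_L$ satisfies
$$\mathbb E\langle\ell_l,X_L\rangle=\mathbb E\langle\ell_l,X_l-X_{l-1}\rangle=-\tfrac12\mathbb E\|X_l-X_{l-1}\|.$$
Summing over $l$ proves the lemma. ∎

We use Hoeffding's inequality in the following form. If the $\zeta_i$ are independent and $|\zeta_i|\le a_i$, then
$$\Pr\Big[\sum_i(\zeta_i-\mathbb E\zeta_i)>\delta\Big]\le\exp\Big(-\frac{\delta^2}{2\sum_ia_i^2}\Big).\tag{3}$$

We also need a fact about majorities. If $S=\sigma_1+\dots+\sigma_r$ is a sum of independent uniform signs, then
$$\mathbb E[\mathrm{sgn}(S)\mid\sigma_1]=\beta_r\sigma_1,\qquad\beta_r=\frac{\mathbb E|S|}r\ge\frac1{\sqrt{3r}}.\tag{4}$$
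The identity follows from symmetry. The inequality follows from Hölder's bound $\mathbb E|S|\ge(\mathbb ES^2)^{3/2}/(\mathbb ES^4)^{1/2}$ and $\mathbb ES^4\le3r^2$.

## C Proofs of the lower bounds

### C.1 Early and late use

*Proof of Lemma 3.5.* Let $\tau$ be least with $\mu([0:\tau])\ge1/4$. Then $\mu([\tau:N-1])>3/4$.

For $j\in[0:n]$, let $D_j$ be the dyadic interval of length $2^j$ containing $\tau$, and put $S_j=D_j\cap[\tau:N-1]$. Put $S_{-1}=\emptyset$. Let $j$ be least with $\mu(S_j)\ge1/4$, and let $j'=\min\{j+K-1,n\}$.

Suppose first that $\mu(S_{j'})\ge1/2$. Take $J=S_{j'}\setminus S_{j-1}$, so that $\mu(J)>1/4$. This is a final segment of $D_{j'}$. Its length is an integer multiple of $2^{j-1}$, and hence of $2^{j'-K}$. So $J$ is $K$-simple. Since $\min J\ge\tau$, early use holds.

Otherwise $j'<n$, because $\mu(S_n)>3/4$. Thus $j'=j+K-1$ and $K\le n$. Take $J=D_j$ and $D=D_{j'}$. Then $\mu(J)\ge1/4$, and the mass after $D$ is $\mu([\tau:N-1])-\mu(S_{j'})>1/4$. Late use holds. ∎

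### C.2 The memory argument

*Proof of Lemma 3.6.* It suffices to bound the expected error over the seeds for each fixed $\omega$, so assume the forecaster is deterministic. Set $\mathbf x_t=0$ for $t\ge T$. Say that $p$ *matches* $J$ if $\langle f_J,\hat p\rangle>\delta$, and let $F_J$ be the set of such $p$. We define three events, each of high probability.

**Event 1: all tests work.** By (W3) and a union bound, except with probability $N^32^{-B}\le2^{-32}$,
$$\langle f_J,y_t\rangle\ge\gamma\mathbb 1[t\in J]-\delta\qquad\text{for all }J,t.\tag{5}$$

**Event 2: early matches are rare.** For $t\le\min J$, the distribution $\mathbf x_t$ depends only on outcomes before $J$. By (W1), it is determined by the seeds with $I\not\subseteq J$. Hence $\mathbb E\,\mathbf x_t(F_J)\le2^{-B}$ by (W2). By Markov's inequality, except with probability $32N^22^{-B}\le2^{-27}$,
$$\sum_J\sum_{t\le\min J}\mathbf x_t(F_J)\le T/32.\tag{6}$$

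**Event 3: few intervals are remembered.** This event is needed only when $K\le n$. Fix a dyadic $D$ with $|D|\ge2^{K-1}$, and split it into $2^{K-1}$ equal dyadic intervals $J_1,J_2,\dots$. Call $J_i$ *remembered* if
$$\sum_{t>\max D}\mathbf x_t(F_{J_i})\ge2^{-B/2}T.\tag{7}$$
Put $Q=\lceil4M/B\rceil+1$. We claim that the probability that at least $Q$ of the $J_i$ are remembered is at most $2^{-B/4}$.

Condition on all seeds $z_I$ for which $I$ is contained in none of the $J_i$. By (W1), this fixes all outcomes after $D$. An interval that meets $J_i$ cannot lie inside another $J_{i'}$. So each $f_{J_i}$ is now a function of the seeds inside $J_i$ alone. These tests are therefore conditionally independent, and each still obeys the bound in (W2).

Fix a state $s\in\{0,1\}^M$. Let $\mathbf x_t^s$, for $t>\max D$, be the distributions the forecaster would announce if it left $D$ in state $s$. Under the conditioning they are deterministic. Hence
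$$\mathbb E\sum_{t>\max D}\mathbf x^s_t(F_{J_i})\le2^{-B}T.$$
By Markov's inequality, (7) with $\mathbf x^s_t$ in place of $\mathbf x_t$ holds with probability at most $2^{-B/2}$. These events are independent over $i$.

The actual state at the end of $D$ is one of the $2^M$ possibilities. A union bound over states and over sets of $Q$ indices bounds the probability in the claim by
$$2^MN^Q2^{-BQ/2}\le2^{M-BQ/4}\le2^{-B/4}.$$
This proves the claim. There are fewer than $2N$ choices of $D$. So, except with probability $2N2^{-B/4}\le2^{-7}$, every $D$ has fewer than $Q$ remembered subintervals.

**Accounting for the weight.** With probability at least $1/2$, all three events hold. Fix such a realization of the seeds. For each $p$ with $w(p)>0$, apply Lemma 3.5 to $\mu_p(t)=\mathbf x_t(p)/w(p)$, and call the resulting interval $J(p)$. The forecasts that match their own interval fall into three groups.

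- *Early use.* Each such $p$ contributes at least $w(p)/4$ to the left side of (6). Their total weight is at most $T/8$.
- *Late use, with $J(p)$ not remembered.* Each such $p$ contributes at least $w(p)/4$ to the left side of (7) for $J(p)$. Summing over fewer than $2N$ dyadic intervals, their total weight is at most $8N2^{-B/2}T\le T/8$.
- *Late use, with $J(p)$ remembered.* The forecasts with $J(p)=J$ have total weight at most $4|J|$, since each has a quarter of its weight in $J$. The dyadic intervals have total length $(n+1)N\le2(n+1)T$, and $Q\le4(M/B+1)$. So this group has weight at most
$$\sum_D4Q\,2^{1-K}|D|\le64(n+1)(M/B+1)2^{-K}T\le T/4.$$

The total weight of all forecasts is $T$. Forecasts of total weight at least $T/2$ therefore do not match their own interval. For each of them, (5) gives
$$\|\nu_p-p\|\ge\|\nu_p-\hat p\|\ge\langle f_{J(p)},\nu_p-\hat p\rangle\ge\gamma\,\mu_p(J(p))-2\delta\ge\gamma/8.$$
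Thus $\mathsf{Cal}_T\ge\gamma T/16$ with probability at least $1/2$. ∎

### C.3 The constructions

*Proof of Lemma 3.7.* In every construction, (W1) is immediate from the definitions. In (b)–(e) we take $B=8(n+4)$.

**(a) The ball.** Use (2). Outcomes and tests have Euclidean norm at most 1. If $t\notin J$, then $f_J$ is centered and independent of $y_t$. If $t\in J$, conditioning on their one common seed and applying (4) gives
$$\mathbb E\langle f_J,y_t\rangle=\beta_{|\mathcal D(J)|}\,\beta_{n+1}\ge\gamma:=\frac1{3\sqrt{K(n+1)}}.$$

The inner product $\langle f_J,y_t\rangle$ is a sum of $d$ independent terms bounded by $1/d$. For fixed $p$, the inner product $\langle f_J,p\rangle$ is a sum of independent centered terms bounded by $|p(i)|/\sqrt d$, and it involves only seeds inside $J$. By (3), the probabilities in (W2) and (W3) are at most $\exp(-d\delta^2/2)$.

Since $K\le n+1$, we may take $B=d/(4608(n+1)^2)$. This is at least $8(n+4)$ when $d\ge Cn^3$.

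**(b) The simplex, first construction.** Put
$$m=d-1,\qquad\Lambda=d^{1/4},\qquad\eta^2=\min\Big\{1,\frac{\ln d}{8(n+1)}\Big\}.$$
Give each dyadic interval a uniform seed $z_I\in\{\pm1\}^m$. For $i\in[1:m]$, let
$$Y_t(i)=\prod_{\text{dyadic }I\ni t}(1+\eta z_I(i)),\qquad u_t(i)=\frac{\min\{Y_t(i),\Lambda\}}{2m}.$$
If $\sum_iu_t(i)\le1$, set $y_t=(u_t,\,1-\sum_iu_t(i))$. Otherwise set $y_t=(0,\dots,0,1)$. The tests are
$$f_J=\Big(\mathrm{sgn}\sum_{I\in\mathcal D(J)}z_I,\ 0\Big).$$
Obtain $\hat p$ by capping the first $m$ coordinates of $p$ at $\Lambda/(2m)$. All outcomes obey this cap, so capping does not increase the distance to any convex combination of them.

We have $Y_t(i)\ge0$, $\mathbb EY_t(i)=1$ and $\mathbb EY_t(i)^2=(1+\eta^2)^{n+1}\le d^{1/8}$. Therefore
$$\mathbb E(Y_t(i)-\Lambda)_+\le\frac{\mathbb EY_t(i)^2}{\Lambda}\le d^{-1/8}\le\frac{\eta}{2\sqrt{3K}}.$$
The last step uses $\eta/\sqrt K=\Omega(1/n)$ and $d\ge Cn^8$.

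If $t\in J$, exactly one factor of $Y_t(i)$ involves a seed of $f_J$. The other factors are independent with mean 1. So (4) gives $\mathbb E[f_J(i)Y_t(i)]=\eta\beta_{|\mathcal D(J)|}\ge\eta/\sqrt{3K}$, and hence
$$\mathbb E\sum_{i\le m}f_J(i)u_t(i)\ge\gamma:=\frac{\eta}{4\sqrt{3K}}.$$
If $t\notin J$, this expectation is zero.

Each of the three sums
$$\sum_{i\le m}f_J(i)u_t(i),\qquad\sum_{i\le m}f_J(i)\hat p(i),\qquad\sum_{i\le m}u_t(i)$$
has $m$ independent terms bounded by $\Lambda/(2m)$. By (3), a deviation of more than $\delta$ in a given direction has probability at most $\exp(-\delta^2\sqrt d)$.

The second sum is centered and involves only seeds inside $J$. The third has mean at most $1/2$, so it exceeds 1 only after such a deviation. Thus the probabilities in (W2) and (W3) are at most $2\exp(-\delta^2\sqrt d)$. This is at most $2^{-B}$, because $\delta=\Omega(1/n)$ and $d\ge Cn^8$.

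**Cells and runs.** For the next two constructions, put
$$h=\lfloor\tfrac14\log d\rfloor,\qquad b=2^h,\qquad\ell=\lfloor n/h\rfloor+1.$$
A *cell* of level $j\in[0:\ell-1]$ is a dyadic interval $[ab^j:(a+1)b^j-1]$. Its *digit* is $a\bmod b$. A *run* is a nonempty union of fewer than $b$ consecutive cells of one level.

Group the pieces in $\mathcal D(J)$ by the value of $\lfloor i/h\rfloor$, where $2^i$ is the length of the piece. The group with value $j$ is an interval made of level-$j$ cells and has length less than $b^{j+1}$, so it is a run. This partitions $J$ into at most $K/h+2$ runs of distinct levels. We call these the runs of $J$, and call their constituent cells the cells of $J$.

**(c) The simplex, second construction.** Let $m=\lfloor d/(2\ell b)\rfloor$. Reserve a block of $2m$ coordinates for each pair (level, digit), and give each cell a uniform seed $z_I\in\{\pm1\}^m$.

For each of the $\ell$ cells $I$ containing $t$, the outcome $y_t$ equals $(\mathbf 1+z_I,\mathbf 1-z_I)/(2\ell m)$ in the block of $I$. It is zero elsewhere, and so is a probability vector.

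The cells of $J$ occupy distinct blocks. Let $f_J$ equal $(z_I,-z_I)$ in the block of each such cell $I$, and zero elsewhere. Obtain $\hat p$ by capping every coordinate at $1/(\ell m)$, a bound that all outcomes obey.

Now
$$\langle f_J,y_t\rangle=\frac1m\sum_{i=1}^m\frac1\ell\sum_{(I,I')}z_I(i)z_{I'}(i).$$
The inner sum is over the at most $\ell$ pairs in which a cell $I$ of $J$ shares a block with a cell $I'\ni t$. Exactly one pair has $I=I'$ if $t\in J$, and none does otherwise. So this is an average of $m$ independent variables in $[-1,1]$ with mean $\gamma\mathbb 1[t\in J]$, where $\gamma=1/\ell$.

Also, $\langle f_J,\hat p\rangle$ is a linear combination of independent signs from seeds inside $J$. Its squared coefficients sum to at most $\|\hat p\|_2^2\le1/m$. By (3), the probabilities in (W2) and (W3) are at most $\exp(-m\delta^2/2)$. This is at most $2^{-B}$, since $m=\Omega(\sqrt d/n)$, $\delta=\Omega(1/n)$ and $d\ge Cn^8$.

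**(d) The cube.** Let $m=\lfloor d/(\ell b^2)\rfloor$. Classify runs by their level, the digit of their first cell, and their number of cells. Reserve a block of $m$ coordinates for each class. Distinct runs in one class are disjoint, since their first cells are at least $b$ positions apart.

Give each run a uniform seed $z_I\in\{\pm1\}^m$. Let $y_t$ equal $z_I$ in the block of each run $I\ni t$, and zero elsewhere. If $J$ has $r$ runs, let $f_J$ equal $z_I/(rm)$ in the block of each of them, and zero elsewhere. Then $\|f_J\|_1=1$.

As in (c), $\langle f_J,y_t\rangle$ is an average of $m$ independent variables in $[-1,1]$, now with mean $\mathbb 1[t\in J]/r$. We take $\gamma=1/(K/h+2)$. The inner product $\langle f_J,p\rangle$ is a linear combination of independent signs from seeds inside $J$, with squared coefficients summing to at most $1/m$. Both probabilities are again at most $\exp(-m\delta^2/2)\le2^{-B}$, by the same estimates on $m$ and $\delta$.

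**(e) Powers of an arbitrary set.** Translate so that $0\in\mathcal P_0$. Every point of $\mathcal P_0$ then has norm at most 1. Let $g_1,\dots,g_{n+1}$ attain $\mathfrak R_{n+1}$ in (1) for $\mathcal P_0$, and let $p^*(\sigma)$ attain the inner maximum. We describe one factor of the product. The $m$ factors use independent randomness.

Each dyadic interval $I$ receives a uniform sign $z_I$. Its *depth* is $\log(N/|I|)\in[0:n]$. The seed $z_{\mathbb Z}$ holds a uniform shift $s\in[1-n:n+1]$ and independent uniform signs $\theta_1,\dots,\theta_{n+1}$.

For $a\in[1:n+1]$, let $\sigma^t_a$ be the sign of the dyadic interval of depth $a-s$ containing $t$, if $a-s\in[0:n]$. Otherwise let $\sigma_a^t=\theta_a$. The outcome in this factor is $p^*(\sigma^t)$.

For $I$ of depth $l$ with $l+s\in[1:n+1]$, define $g_I=g_{l+s}(\sigma^t_1,\dots,\sigma^t_{l+s-1})$, using any $t\in I$. For other $I$, put $g_I=0$. This vector depends only on $z_{\mathbb Z}$ and the signs of the strict ancestors of $I$.

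If $t\notin I$, then $z_I$ is independent of $(g_I,\sigma^t)$, so $\mathbb E[z_I\langle g_I,p^*(\sigma^t)\rangle]=0$. Suppose instead that $t\in I$. Given $s$, the vector $\sigma^t$ is uniform. Moreover $l+s$ takes each value in $[1:n+1]$ with probability $1/(2n+1)$. Hence
$$\mathbb E[z_I\langle g_I,p^*(\sigma^t)\rangle]=\frac{\mathfrak R_{n+1}}{2n+1}.$$

Let the component of $f_J$ in this factor be
$$\frac1{m|\mathcal D(J)|}\sum_{I\in\mathcal D(J)}z_Ig_I.$$
Then $\|f_J\|_*\le1$, and $\langle f_J,y_t\rangle$ is an average of $m$ independent variables in $[-1,1]$. Its mean is at least $\gamma\mathbb 1[t\in J]$, where by Theorem 2.1
$$\gamma=\frac{\mathfrak R_{n+1}}{K(2n+1)}=\Omega\Big(\frac{\mathsf{Reg}_n}{nK}\Big).$$

Conditioning on the seeds not contained in $J$ fixes $g_I$ for every $I\in\mathcal D(J)$, because these pieces are maximal. After this conditioning, $\langle f_J,p\rangle$ is an average of $m$ independent centered variables in $[-1,1]$.

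Both probabilities are thus at most $\exp(-m\delta^2/2)$. Since $\mathfrak R_{n+1}\ge1/2$, we have $\delta=\Omega(n^{-2})$. So $m\ge Cn^5$ makes them at most $2^{-B}$. ∎

### C.4 Proof of the lower bounds in Theorems 3.2 and 3.4

For each row of Lemma 3.7, apply Lemma 3.6 with
$$K=\min\big\{n+1,\ \lceil\log(256(n+1)(M/B+1))\rceil\big\}.$$
Since $M\ge n$, we always have $K=O(\min\{n,\log M\})$.

- On the ball, $B=\Omega(d/n^2)$ and $M/d\ge n^4$, so $K=O(k)$. Row (a) gives the bound.
- On the simplex, $M\ge d^2$ implies $K=O(k)$. If $\log d\ge n$, row (c) gives a constant. Otherwise rows (b) and (c) give the two terms.
- On the cube, $K=O(k+\log d)$, so row (d) gives the bound.
- Row (e) gives the bound in Theorem 3.4. ∎

## D Proofs for Section 4

### D.1 The error of one node

For $x\in\mathbb R^H$, write $|x|_q=(\frac1H\sum_h|x_h|^q)^{1/q}$. We use the following form of the Riesz–Titchmarsh theorem.

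**Theorem D.1** ([BK19]). *For $2\le q<\infty$, the map $x\mapsto\big(\sum_{h\ne s}x_h/(h-s)\big)_s$ has norm $\pi\cot(\pi/(2q))\le2q$ on $\ell_q(\mathbb Z)$.*

Fix a node with child means $u_1,\dots,u_H$. Put $\bar u=\frac1H\sum_{h=1}^Hu_h$, and $\xi_h=u_h-\bar u$ for $h\in[0:H]$. The column sums of $V$ are
$$c_s=1+\alpha_s-\alpha_{H+1-s}\le2.$$
Let $Z$ be the shift $(x_1,\dots,x_H)\mapsto(0,x_1,\dots,x_{H-1})$, and define
$$A=V^\top-\mathrm{diag}(c)\,VZ.$$
Write $\xi=(\xi_1,\dots,\xi_H)$. Since the rows of $V$ sum to 1, the residual of the forecast $p_s$ is
$$r_s:=\sum_hV_{hs}(u_h-p_s)=(A\xi)_s-c_sV_{s1}\xi_0.$$
As $\sum_sc_sV_{s1}\le4$, we obtain
$$\frac1H\sum_s\|r_s\|\le\mathsf e+\frac{4\,\mathrm{diam}(\mathcal P)}H,\qquad\text{where }\ \mathsf e:=\frac1H\sum_s\|(A\xi)_s\|.\tag{8}$$

**Lemma D.2.** *For every $\sigma\in[-1,1]^H$ and integer $q\ge2$, both $|A\sigma|_q$ and $|A^\top\sigma|_q$ are at most $9q/\kappa$.*

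*Proof.* Write $V=G/\kappa+\mathrm{diag}(\alpha)$. Then
$$A=\frac1\kappa(G^\top-GZ)+\mathrm{diag}(\alpha)(\mathrm{Id}-Z)-\mathrm{diag}(c-\mathbf 1)VZ.$$

The $(s,h)$ entry of $G^\top-GZ$ is $1/(h-s+1)$ for $h\ge s$, and $1/(h-s)$ for $h<s$. This differs from the kernel in Theorem D.1 by a convolution kernel of $\ell_1$ norm $1+\sum_{j\ge1}\frac1{j(j+1)}=2$. So the first term and its transpose have norm at most $(2q+2)/\kappa\le3q/\kappa$ on $\ell_q$.

Next, $\alpha_h\le\ln(H/h)/\kappa$, so
$$|\alpha|_q\le\frac1\kappa\Big(\int_0^1\ln^q(1/x)\,dx\Big)^{1/q}=\frac{(q!)^{1/q}}\kappa\le\frac q\kappa.$$
The second term, or its transpose, therefore contributes at most $2q/\kappa$.

Finally, $|c-\mathbf 1|_q\le2q/\kappa$. The entries of $VZ\sigma$ lie in $[-1,1]$, so the third term contributes at most $2q/\kappa$. All row and column sums of $V$ are at most 2, so $V^\top$ has norm at most 2 on $\ell_q$. The transpose of the third term thus contributes at most $4q/\kappa$. ∎

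**Lemma D.3.** *The quantity $\mathsf e$ in (8) satisfies the following bounds.*

1. *In any norm, $\mathsf e\le\frac5H\sum_{h=1}^H\|\xi_h\|$.*
2. *On the ball, $\mathsf e\le\frac{23}\kappa\big(\frac1H\sum_{h=1}^H\|\xi_h\|_2^2\big)^{1/2}$.*
3. *On the simplex, let $R(p)=\sum_ip(i)\ln p(i)$. For every $0<\lambda\le1/100$,*
$$\kappa\,\mathsf e\le\frac1\lambda\Big(\frac1H\sum_{h=1}^HR(u_h)-R(\bar u)\Big)+5000\lambda.$$
4. *On the cube, $\mathsf e=O((\log d)/\kappa)$.*

*Proof.* (1) Each column of $V^\top$ sums to 1, and each column of $\mathrm{diag}(c)VZ$ sums to at most 4. Both matrices are nonnegative, so the triangle inequality gives the claim.

(2) For $x\in\mathbb R^H$, Lemma D.2 gives
$$|Ax|_1=\max_{\sigma\in\{\pm1\}^H}\frac1H\langle A^\top\sigma,x\rangle\le\frac{18}\kappa|x|_2.$$
Apply this to $x_h=\langle g,\xi_h\rangle$, where $g$ is a standard Gaussian vector, and take expectations. The left side becomes $\sqrt{2/\pi}\,\mathsf e$. Jensen's inequality bounds the right side, and $18\sqrt{\pi/2}<23$.

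(3) Coordinates with $\bar u(i)=0$ contribute nothing. Fix any other coordinate and let $x_h=u_h(i)/\bar u(i)$. Then $x$ is a probability density with respect to the uniform measure on $[1:H]$. Write $\mathbb E_h$ for expectation under that measure.

Choose signs $\sigma$ with $|A(x-\mathbf 1)|_1=\mathbb E_h[(A^\top\sigma)_h(x_h-1)]$. Let $\psi$ be $\kappa A^\top\sigma$ minus its mean. Then
$$\kappa|A(x-\mathbf 1)|_1=\mathbb E_h[\psi_hx_h].$$
Lemma D.2 gives $|\psi|_q\le18q$ for all integers $q\ge2$. Since $\psi$ is centered and $q^q/q!\le e^q$,
$$\mathbb E_he^{\lambda\psi_h}\le1+\sum_{q\ge2}(18e\lambda)^q\le1+5000\lambda^2.$$
The Gibbs variational inequality states that
$$\lambda\,\mathbb E_h[\psi_hx_h]\le\mathbb E_h[x_h\ln x_h]+\ln\mathbb E_he^{\lambda\psi_h}.$$
Therefore
$$\kappa|A(x-\mathbf 1)|_1\le\frac1\lambda\mathbb E_h[x_h\ln x_h]+5000\lambda.$$
Multiplying by $\bar u(i)$ and summing over $i$ gives the claim.

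(4) Each coordinate of $\xi_h$ lies in $[-2,2]$. Bounding the maximum over coordinates by their $\ell_q$ norm, and using Lemma D.2, we get
$$\mathsf e\le\Big(\sum_{i=1}^d|A\xi(i)|_q^q\Big)^{1/q}\le\frac{18q\,d^{1/q}}\kappa.$$
Take $q=\max\{2,\lceil\log d\rceil\}$. ∎

### D.2 Proof of Theorem 4.1

We first assume exact arithmetic. Treat the forecasts created by different nodes, or at different indices $s$, as distinct. By the triangle inequality, this can only increase the error. The forecast $p_s$ of a node $I$ then contributes $\frac{|I|}{HL}\|r_s\|$.

Fix a complete epoch. Let $I_0\supset\dots\supset I_L$ be a uniformly random root-to-leaf path, and let $X_l$ be the mean outcome on $I_l$. Then $(X_l)$ is a $\mathcal P$-valued martingale. By (8), the error per round in this epoch is at most $\bar{\mathsf e}+4\,\mathrm{diam}(\mathcal P)/H$, where
$$\bar{\mathsf e}=\frac1L\sum_{l=0}^{L-1}\mathbb E\,\mathsf e(I_l).$$
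We apply the four parts of Lemma D.3 in turn.

- In any norm, Lemma 2.2 gives $\bar{\mathsf e}\le10\,\mathsf{Reg}_L/L$.
- On the ball, orthogonality of increments gives $\sum_l\mathbb E\|X_{l+1}-X_l\|_2^2\le1$. By Cauchy–Schwarz, $\bar{\mathsf e}\le23/(\kappa\sqrt L)$.
- On the simplex, the entropy terms telescope to $\mathbb ER(X_L)-R(X_0)\le\ln d$. So $\kappa\bar{\mathsf e}\le(\ln d)/(L\lambda)+5000\lambda$. Take $\lambda=\frac1{100}\min\{1,\sqrt{(\ln d)/L}\}$.
- On the cube, $\bar{\mathsf e}=O((\log d)/\kappa)$.

Since $\kappa=\Theta(\log H)$, these are the stated values of $\mathcal E$. An incomplete final epoch adds at most $H^L\,\mathrm{diam}(\mathcal P)$ to the total error.

It remains to bound the memory. For each of the $L$ internal nodes on the current path, store the means of its completed children and the running mean of its current child. This is at most $HL$ points. After each update, round to a fixed net of $\mathcal P$ with radius $\mathrm{diam}(\mathcal P)/T^2$. By the usual volume bound, there is such a net inside $\mathcal P$ with at most $(3T^2)^d$ points. The state therefore has $O(dHL\log T)$ bits.

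Each update is a convex combination of a stored point and the new outcome, so every stored mean stays within $\mathrm{diam}(\mathcal P)/T$ of its exact value. The same holds for the forecasts, which are convex combinations of stored means and $u_0$. The probabilities $V_{hs}/L$ do not depend on the data. Rounding thus adds at most $\mathrm{diam}(\mathcal P)$ to our bound on the total error. ∎

### D.3 Completing the main results

*Proof of the upper bounds in Theorem 3.2.* Take
$$H=\big\lfloor\sqrt{\min\{M/d,\,T\}}\big\rfloor,\qquad L=\big\lfloor\log_H\sqrt T\big\rfloor\ge1.$$
Then $\log H=\Theta(k)$, $L=\Theta(n/k)$, $H=\Omega(n)$ and $H^L\le\sqrt T$. The memory used is $O(dn^2\sqrt{M/d})$, which is at most $M$ because $M/d\ge Cn^4$.

The additive terms in Theorem 4.1 are $O(1/n)$, and each claimed bound is $\Omega(1/n)$. Substituting $H$ and $L$ into $\mathcal E$, and using the trivial bound $\mathsf{Err}\le2$, proves all three upper bounds. ∎

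*Proof of the upper bound in Theorem 3.4.* Take $H=\min\{n,\lfloor\sqrt T\rfloor\}$ and $L=\lfloor\log_H\sqrt T\rfloor$. Then $H=\Theta(n)$, $L=\Theta(n/\log n)$ and $L\le n$. The memory used is $O(dn^3)\le M$, and the error is $O(\mathsf{Reg}_L/L+1/n)$. The claim follows from $\mathsf{Reg}_L\le\mathsf{Reg}_n$ and $\mathsf{Reg}_n\ge1/2$. ∎

*Proof of Corollary 3.3.* Let $\rho=1$ for the ball and $\rho=\log d$ for the simplex, and put $n_0=\rho/\epsilon+\rho/(\epsilon^2\log W)$. On the ball $n_0=O(\epsilon^{-2})$, and on the simplex $n_0=O(d^{2/17})$. So for any fixed constant $C'$ and sufficiently small $\epsilon$, the hypotheses of Theorem 3.2 hold for every $n\le C'n_0$. In that range, $1/k=\Theta(1/n+1/\log W)$ gives
$$\mathsf{Err}(T,dW)=\Theta\Big(\min\Big\{1,\ \frac\rho n+\sqrt{\frac\rho{n\log W}}\Big\}\Big).$$
This exceeds $\epsilon$ whenever $n$ is below a small constant multiple of $n_0$. It is at most $\epsilon$ when $n$ is a large constant multiple of $n_0$. This proves parts 1 and 2.

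For the cube, suppose that $\mathsf{Err}(T,dW)\le\epsilon$ and $n\le(d/C)^{1/8}$. Applying Theorem 3.2 with $M=d\max\{W,d\}$ gives $\log\max\{W,d\}=\Omega((\log d)/\epsilon)$. For sufficiently small $\epsilon$, this forces $W\ge d^{\Omega(1/\epsilon)}$. ∎
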